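# Sharp Bounds on the Individual Risk of Bayesian Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The cumulative log-loss risk of a Bayesian predictor is easy to bound. Its risk at a given sample size is harder to control, because the learning curve need not be monotone. Grünwald and Kotłowski (2011) asked how bounds of the first kind can be turned into bounds of the second. We answer this question for the unmodified Bayes predictor, with matching upper and lower bounds. If the cumulative risk is at most $R$ and likelihood ratios are at most $B$, the risk after $n$ observations is $O(\sqrt{BR/n})$ *for every model and prior*. In particular, prior mass alone then guarantees consistency, without tests, entropy conditions or tempering. If the individual-sequence regret is at most $R$, the risk is $O(R^2/n)$ with no condition on likelihood ratios. Neither rate can be improved.

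## 1 Introduction

Bayesian prediction is a basic method for learning from a stream of data. The learner maintains a posterior over densities and predicts each observation with the posterior mixture. Under log loss the losses telescope, so the *cumulative risk* over $n$ observations is controlled by the prior mass near the data distribution (Barron, 1987; Clarke and Barron, 1990). For many models the same calculation bounds the regret on every individual sequence.

A user who has collected $n$ observations is interested in the *individual risk* of the next prediction. If the learning curve were non-increasing, this would be at most the cumulative risk divided by $n$. Bayesian learning curves are monotone on average over a well-specified prior, but they can increase for a fixed data distribution (Barron, 1999; Viering and Loog, 2023). Barron (1987) proved that the individual risks tend to zero in the Cesàro sense, and raised the question of their ordinary convergence. Grünwald and Kotłowski (2011) posed the quantitative problem of deriving individual-risk bounds from cumulative ones.

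Most existing guarantees change the predictor. Averaging all past predictions gives the cumulative risk divided by $n$, but makes the result depend on the order of the data (Yang and Barron, 1999; Catoni, 2004). Raising the likelihood to a power below one gives bounds from prior mass alone (Walker and Hjort, 2001; Zhang, 2006; Grünwald and Mehta, 2020), and these degenerate as the power approaches one. Bounds for the last iterate of exponential weights also need a sufficiently high temperature (Catoni, 2004; Høgsgaard et al., 2026).

Results for the Bayes posterior itself assume parametric regularity (Hartigan, 1998), tests and entropy bounds (Ghosal et al., 2000), or summability conditions on the prior (Walker, 2004). Some such assumption is needed for the *posterior* to concentrate (Barron et al., 1999). Exact monotonicity is known for modified classifiers (Bousquet et al., 2022) and for particular maximum likelihood estimators (Sellke and Yin, 2025).

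We study the predictive density directly, which allows it to be accurate even when the posterior does not concentrate. Section 3 bounds the individual risk by the square root of the average risk. Section 4 gives faster rates from regret bounds. Section 5 shows that these rates are attained, including by priors that do not depend on $n$. To our knowledge, Section 3 gives the first rate for the unmodified Bayes predictor that holds at every $n$ and places no restriction on the size of the model. Table 1 compares the settings.

**Table 1.** Guarantees at a fixed sample size. The last two rows are proved here.

| Predictor | Assumptions | Reference |
|---|---|---|
| Cesàro average | Cumulative risk | Yang and Barron (1999) |
| Tempered posterior | Prior mass | Zhang (2006) |
| Bayes | Regular parametric model, $n\to\infty$ | Hartigan (1998) |
| Bayes | Prior mass, sieves and entropy | Ghosal et al. (2000) |
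| Bayes | Cumulative risk, integrable ratio envelope | Theorem 3.2 |
| Bayes | Regret | Theorem 4.1 |

## 2 Problem definition

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$. A model is a jointly measurable family of densities $\{p_\theta:\theta\in\Theta\}$ with a prior $\pi$. Performance is measured against a reference density $p^*$ that is positive $P$-almost surely. We write $L_\theta=p_\theta/p^*$.

**Assumption 1.** $\mathbb E L_\theta(X)\le 1$ for all $\theta$.

This assumption is in force throughout. It holds when $p^*$ is the density of $P$. It also holds for a misspecified convex model when $p^*$ minimizes the expected log loss (Li, 1999). In all of our lower bounds, $p^*$ is the density of $P$ and belongs to the model.

**Definition 1.** The normalizer and the posterior after $n$ observations are
$$Z_n=\int\prod_{i=1}^nL_\theta(X_i)\,\pi(d\theta),\qquad Q_n(d\theta)=\frac{1}{Z_n}\prod_{i=1}^nL_\theta(X_i)\,\pi(d\theta).$$
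Averages over $\theta\sim Q_n$ are written $\langle\cdot\rangle_n$. The *Bayes predictor* is $\hat p_n=\langle p_\theta\rangle_n$, and $\hat L_n=\hat p_n/p^*$.

**Definition 2.** The *individual risk*, *cumulative risk* and *average risk* are
$$r_n=-\mathbb E\log\hat L_n(X_{n+1}),\qquad D_n=\sum_{i=0}^{n-1}r_i=-\mathbb E\log Z_n,\qquad \rho_n=\frac{D_{n+1}}{n+1}.$$
The *Hellinger risk* is $h_n=1-\mathbb E\sqrt{\hat L_n(X_{n+1})}$.

All four quantities are non-negative. When $p^*$ is the density of $P$, we have $r_n=\mathbb E\,\mathrm{KL}(p^*\|\hat p_n)$ and $h_n=\frac12\mathbb E\int(\sqrt{p^*}-\sqrt{\hat p_n})^2$. We assume $D_n<\infty$ for all $n$, so the posterior is almost surely well defined.

Let $A_\varepsilon=\{\theta:-\mathbb E\log L_\theta(X)\le\varepsilon^2\}$. Restricting the integral in $Z_n$ to $A_\varepsilon$ and applying Jensen's inequality gives the classical bound
$$D_n\le n\varepsilon^2-\log\pi(A_\varepsilon).\tag{1}$$
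We say that $p^*$ is in the *KL support* of the prior if $\pi(A_\varepsilon)>0$ for every $\varepsilon>0$. In that case $\rho_n\to0$.

**Definition 3.** The *regret* at horizon $n$ is at most $R$ if, for all $\theta$ and all $x_1,\dots,x_n$,
$$\prod_{i=1}^np_\theta(x_i)\le e^R\int\prod_{i=1}^np_{\theta'}(x_i)\,\pi(d\theta').$$

If $p^*$ belongs to the model, this implies $D_n\le R$. For example, the uniform prior on $N$ densities has regret at most $\log N$ at every horizon. Appendix A collects the notation.

## 3 Bounds from the cumulative risk

The trivial bound is $r_n\le D_{n+1}$, whereas a monotone learning curve would satisfy $r_n\le\rho_n$. To improve on the trivial bound, we use the identity
$$\frac1{\hat L_n(X_{n+1})}=\Big\langle\frac1{L_\theta(X_{n+1})}\Big\rangle_{n+1},$$
which holds when $L_\theta>0$ and is familiar from Bayesian cross-validation (Gelfand and Dey, 1994).

The posterior $Q_{n+1}$ is symmetric in the observations. In expectation, we may therefore replace the right-hand side by the posterior average of the empirical mean of $1/L_\theta$. If the data came from $p_\theta$, this empirical mean would concentrate around one. A change of measure (Donsker and Varadhan, 1975) transfers the concentration to the actual data, at a cost of $D_{n+1}$. The next lemma does this for general test functions, which will let us truncate $1/L_\theta$.

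**Lemma 3.1.** Let $g_\theta(x)\in[0,K]$ be jointly measurable. Put $\mu_\theta=\mathbb E[L_\theta(X)g_\theta(X)]$ and $v_\theta=\mathbb E[L_\theta(X)g_\theta(X)^2]-\mu_\theta^2$. Then
$$\mathbb E\,\frac{\langle L_\theta(X_{n+1})g_\theta(X_{n+1})\rangle_n}{\hat L_n(X_{n+1})}\le\mathbb E\langle\mu_\theta\rangle_{n+1}+\sqrt{2\rho_n\,\mathbb E\langle v_\theta\rangle_{n+1}}+\frac{K\rho_n}3.$$

All proofs are in Appendix B.

**Assumption 2.** There is a finite measurable function $b\ge1$ such that $p^*(x)\le b(x)\,p_\theta(x)$ for all $\theta$ and $x$.

**Theorem 3.2 (Square-root bound).** Under Assumption 2, for every prior, every $n\ge0$ and every $K>0$,
$$r_n\le\sqrt{2\rho_n\,\mathbb E\min\{b(X),K\}}+\frac{K\rho_n}3+\mathbb E\log_+\frac{b(X)}K.\tag{2}$$
In particular, if $\beta=\mathbb E\,b(X)<\infty$, then
$$r_n\le\sqrt{\frac{5\beta D_{n+1}}{n+1}}.\tag{3}$$

Thus the learning curve can rise only to a constant times the square root of its running average.

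Assumption 2 does not limit the complexity of the model. In binary regression with predicted probabilities in $[c,1-c]$, it holds with $b=1/c$. In regression with standard Gaussian noise $\zeta$ and $\|f_\theta-f^*\|_\infty\le A$, it holds with $b=e^{A|\zeta|+A^2/2}$, so $\beta\le2e^{A^2}$. In both cases the class of regression functions and the distribution of the inputs are otherwise arbitrary.

For the Hellinger risk, a common envelope is unnecessary.

**Theorem 3.3 (Hellinger risk).** Let $\delta(K)=\sup_\theta P\big(L_\theta(X)<1/K\big)$. For every prior, every $n\ge0$ and every $K>0$,
$$2h_n\le3\delta(K)+\sqrt{2K\rho_n}+\frac{K\rho_n}3.$$

Combining these theorems with (1) gives guarantees in terms of prior mass.

**Corollary 3.4 (Consistency without tests).** Suppose that $p^*$ is in the KL support of the prior.

1. If $\delta(K)\to0$ as $K\to\infty$, then $h_n\to0$. This holds whenever $\sup_\theta\mathbb E[-\log L_\theta(X)]<\infty$.
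2. If Assumption 2 holds with $\mathbb E\log b(X)<\infty$, then $r_n\to0$.
3. If Assumption 2 holds with $\beta<\infty$, and $\pi(A_\varepsilon)\ge e^{-(n+1)\varepsilon^2}$, then $r_n\le\sqrt{10\beta}\,\varepsilon$.

Under the prior mass condition in part 3, the Cesàro average has risk at most $2\varepsilon^2$. Section 5 shows that the Bayes predictor can be as slow as $\varepsilon$.

## 4 Bounds from the regret

A regret bound says more than a bound on $D_n$, since it also prevents any density in the model from fitting the data much better than the mixture does. This gives faster rates.

**Theorem 4.1 (Regret to risk).** Let $n\ge1$. Suppose that $p^*$ belongs to the model and that the regret at horizon $n+1$ is at most $R$. Then
$$h_n\le\frac Rn,\qquad r_n\le\min\Big\{R,\ \frac{2(R+1)(R+2)}n\Big\}.$$
If Assumption 2 also holds with $b\equiv B$, then $r_n\le2(2+\log B)R/n$.

The proof uses the regret bound twice, to dominate the posterior density by $e^R$ times the square root of the likelihood ratio. The expectation of this square root factorizes, as in Barron and Cover (1991), Walker (2004) and Zhang (2006). A third use of the regret bound controls $p^*/\hat p_n$. We then pass from Hellinger to Kullback–Leibler risk by a standard comparison (Birgé and Massart, 1998).

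For example, regret $O(\log n)$ implies $r_n=O(\log^2n/n)$ at every sample size, with no smoothness or moment conditions.

## 5 Tightness of the bounds

### 5.1 Lower bounds at a given sample size

**Theorem 5.1.** Let $n\ge1$ and $R\ge1$. Each of the following holds for some finite well-specified model and some prior.

1. Given $B\ge2$ with $BR\le n$: Assumption 2 holds with $b\equiv B$, $\sup_mD_m\le R$, and $r_n\ge\frac1{7000}\sqrt{BR/n}$.
2. $\sup_mD_m\le R$ and $r_n\ge R/15$.
3. Given $R\le n$: Assumption 2 holds with $b\equiv2$, the regret is at most $R$ at every horizon, and $r_n\ge R/(64n)$.
4. Given $N\ge3$: the prior is uniform on $N$ densities, and $r_n\ge\frac1{20}\min\{\log N,\ (\log N)^2/n\}$.

Parts 1, 2 and 4 use a large block of wrong densities whose likelihood ratios are independent. The mixture over the block imitates $P$ for a long time. We choose the block size so that at time $n$ the posterior has a substantial chance of resting on a few wrong densities. Mixtures that imitate the truth also underlie the example of Barron et al. (1999). The block in part 1 is a random energy model (Derrida, 1981) near its freezing point.

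Table 2 summarizes the resulting answer to the problem of Grünwald and Kotłowski.

**Table 2.** Order of the largest possible $r_n$, for $B\ge2$ and $R\ge2$. The middle column assumes $BR\le n$. Constants are universal, except in the entry marked \*, where the upper bound has a factor $2+\log B$.

| Hypothesis at horizon $n+1$ | $p^*/p_\theta\le B$ | No ratio bound |
|---|---|---|
| Cumulative risk at most $R$ | $\sqrt{BR/n}$ | $R$ |
| Regret at most $R$ | $R/n$ \* | $\min\{R,R^2/n\}$ |

The rate $R/n$ suggested by monotonicity is correct in only one of the four cases. Even for well-specified averaging of $N$ densities with a uniform prior, the worst-case risk for $n\ge\log N$ is of order $(\log N)^2/n$. The Cesàro average achieves $(\log N)/(n+1)$ in the same setting.

### 5.2 Lower bounds for fixed priors

The priors in Theorem 5.1 depend on $n$. The same behavior occurs infinitely often along a single learning curve.

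**Theorem 5.2.** Each of the following holds for some well-specified model and prior that do not depend on $n$. Here $c>0$ is a constant, and each lower bound holds for infinitely many $n$.

1. Given positive numbers $\eta_n\to0$: $b\equiv2$, the prior gives mass $1/2$ to $p^*$, and $r_n\ge\eta_n/\sqrt n$.
2. Given $a\in(0,1)$ and $\varepsilon_n=n^{-(1-a)/2}$: $b\equiv2$, $\pi(A_{\varepsilon_n})\ge e^{-n\varepsilon_n^2}$ for all large $n$, and $r_n\ge c\,\varepsilon_n$.
3. The regret at every horizon $m\ge3$ is at most $\log(2m(m+1))$, and $r_n\ge c\log^2n/n$.
4. $p^*$ is in the KL support and $D_m\le\log(2m+2)$ for all $m$, but $h_n\ge c$ and $r_n\ge c\log n$.

Part 2 shows that the rate in Corollary 3.4 is optimal. Part 4 shows that KL support does not imply consistency of the predictor without some control of small likelihood ratios.

## 6 Limitations

Our bounds concern expected risk for i.i.d. data. Misspecification is covered only through Assumption 1, which can fail for non-convex models. Theorem 3.2 needs an envelope, so it does not apply directly to priors on unbounded regression functions.

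The rates are worst-case over models and priors. For regular parametric families, the classical asymptotics are sharper than Theorem 4.1. We do not determine the exact rate under the intermediate hypothesis that the *expected* cumulative risk is bounded for every distribution in the model. Numerical constants have not been optimized.

## 7 Conclusions

We determined what cumulative risk and regret bounds imply for a single Bayesian prediction. With an integrable envelope on likelihood ratios, the individual risk is at most of the order of the square root of the average risk, however large the model is. With a regret bound $R\ge1$, it is at most of order $R^2/n$, and of order $R/n$ when the ratios are bounded. Explicit models attain each of these rates, so they quantify how far a Bayesian learning curve can depart from monotonicity.

## A Appendix: notation

| Symbol | Meaning |
|---|---|
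| $P$, $p^*$ | Data distribution and reference density |
| $L_\theta$, $\hat L_n$ | The ratios $p_\theta/p^*$ and $\hat p_n/p^*$ |
| $\pi$, $Q_n$, $\langle\cdot\rangle_n$ | Prior, posterior and posterior average |
| $Z_n$ | Normalizer; $\mathbb EZ_n\le1$ and $Z_{n+1}=Z_n\hat L_n(X_{n+1})$ |
| $r_n$, $h_n$ | Individual log-loss and Hellinger risks |
| $D_n$, $\rho_n$ | Cumulative and average risks |
| $b$, $\beta$ | Envelope of $1/L_\theta$ and its mean |
| $\log_+u$ | $\max\{0,\log u\}$ |

## B Appendix: proofs

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Sections 2.7–2.8). If $\xi\le K$ has mean zero and variance $v$, then
$$\log\mathbb Ee^{\lambda\xi}\le\psi v,\qquad\psi=\frac{\lambda^2}{2(1-\lambda K/3)},\qquad0<\lambda<3/K.\tag{4}$$
We also use two facts about a binomial variable $Y$ with mean $m$:
$$\Pr\big(Y\ge m+\sqrt{2mt}+t/3\big)\le e^{-t},\qquad\Pr\big(Y\ge\lfloor m\rfloor\big)\ge\tfrac12.\tag{5}$$
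The first is the tail form of (4). The second is due to Kaas and Buhrman (1980).

### B.1 Upper bounds

**Proof of Lemma 3.1.** Fix $\theta$. By Assumption 1, the measure $L_\theta\,dP$ has mass at most one. Complete it to a probability measure by adding an atom on which $g_\theta=0$. Under the completed measure, $g_\theta$ has mean $\mu_\theta$ and variance $v_\theta$, and $g_\theta-\mu_\theta\le K$. Applying (4) and discarding the atom gives
$$\mathbb E\Big[L_\theta(X)\,e^{\lambda(g_\theta(X)-\mu_\theta)-\psi v_\theta}\Big]\le1.$$

Define the bounded function
$$F(\theta)=\sum_{i=1}^{n+1}\big[\lambda(g_\theta(X_i)-\mu_\theta)-\psi v_\theta\big].$$
By independence and Fubini's theorem,
$$\mathbb E\big[Z_{n+1}\langle e^F\rangle_{n+1}\big]=\int\mathbb E\Big[e^{F(\theta)}\prod_{i=1}^{n+1}L_\theta(X_i)\Big]\pi(d\theta)\le1.$$
Two applications of Jensen's inequality give $\mathbb E\log Z_{n+1}+\mathbb E\langle F\rangle_{n+1}\le0$. That is, $\mathbb E\langle F\rangle_{n+1}\le D_{n+1}$.

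Since $Q_{n+1}$ is symmetric in the observations, all $n+1$ terms of $F$ contribute equally. Dividing by $\lambda(n+1)$,
$$\mathbb E\langle g_\theta(X_{n+1})-\mu_\theta\rangle_{n+1}\le\frac{\rho_n}\lambda+\frac\psi\lambda V,\qquad V=\mathbb E\langle v_\theta\rangle_{n+1}.$$
Write $1/\lambda=K/3+s$ with $s>0$. The right-hand side becomes $K\rho_n/3+s\rho_n+V/(2s)$, whose infimum is $K\rho_n/3+\sqrt{2\rho_nV}$. Finally, Bayes' rule gives
$$\langle g_\theta(X_{n+1})\rangle_{n+1}=\frac{\langle L_\theta(X_{n+1})g_\theta(X_{n+1})\rangle_n}{\hat L_n(X_{n+1})}.\qquad\blacksquare$$

**Proof of Theorem 3.2.** Let $w=\min\{1,K/b\}$ and $g_\theta=w/L_\theta$. Then $g_\theta\le wb=\min\{b,K\}$ and $L_\theta g_\theta=w\le1$. Hence $\mu_\theta\le1$ and $v_\theta\le\mathbb E\min\{b,K\}$. Lemma 3.1 yields
$$\mathbb E\frac{w(X_{n+1})}{\hat L_n(X_{n+1})}-1\le\sqrt{2\rho_n\mathbb E\min\{b,K\}}+\frac{K\rho_n}3.$$
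Inequality (2) now follows from
$$-\log\hat L_n=\log\frac w{\hat L_n}+\log\frac1w\le\frac w{\hat L_n}-1+\log_+\frac bK.$$

For (3), the case $\rho_n=0$ is trivial. Otherwise use $\log_+u\le u/e$ and choose $K=\sqrt{3\beta/(e\rho_n)}$. This gives
$$r_n\le\Big(\sqrt2+\frac2{\sqrt{3e}}\Big)\sqrt{\beta\rho_n}\le\sqrt{5\beta\rho_n}.\qquad\blacksquare$$

**Proof of Theorem 3.3.** Let $g_\theta=\min\{1/L_\theta,K\}$, with $1/0=\infty$. Then $L_\theta g_\theta=\min\{1,KL_\theta\}$, so $\mu_\theta\le1$ and $v_\theta\le K$. Put
$$\bar w=\big\langle\min\{1,KL_\theta(X_{n+1})\}\big\rangle_n\in[0,1],\qquad u=\hat L_n(X_{n+1}).$$
Lemma 3.1 gives $\mathbb E[\bar w/u]\le1+\sqrt{2K\rho_n}+K\rho_n/3$. Since $X_{n+1}$ is independent of $Q_n$, we also have $\mathbb E\bar w\ge1-\delta(K)$.

The arithmetic–geometric mean inequality gives $2\sqrt u+1/u\ge3$. Therefore
$$2\sqrt u\ge2\bar w\sqrt u\ge3\bar w-\bar w/u.$$
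Taking expectations proves the claim. $\blacksquare$

**Proof of Corollary 3.4.** By (1), $\rho_n\to0$.

For part 1, let $n\to\infty$ and then $K\to\infty$ in Theorem 3.3. If $\mathbb E[-\log L_\theta]\le C$ for all $\theta$, then
$$\mathbb E\log_+(1/L_\theta)\le C+\mathbb E\log_+L_\theta\le C+1.$$
Markov's inequality then gives $\delta(K)\le(C+1)/\log K$ for $K>1$.

For part 2, take the same limits in (2), using dominated convergence for the last term. For part 3, (1) gives $\rho_n\le2\varepsilon^2$, and we apply (3). $\blacksquare$

The following comparison is standard. We prove it because we need it for sub-probability densities.

**Lemma B.1.** If $\Lambda\ge0$, $U\ge e^{-\Lambda}$ and $\mathbb EU\le1$, then $-\mathbb E\log U\le2(2+\Lambda)\big(1-\mathbb E\sqrt U\big)$.

**Proof.** Let $t\ge e^{-\Lambda/2}$. If $t\ge1$, then $t-1-\log t\le(1-t)^2/2$. If $t<1$, then
$$t-1-\log t=\sum_{k\ge2}\frac{(1-t)^k}k\le(1-t)^2\Big(\frac12+\log\frac1t\Big)\le(1-t)^2\,\frac{1+\Lambda}2.$$
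In both cases,
$$t^2-1-2\log t=(1-t)^2+2(t-1-\log t)\le(2+\Lambda)(1-t)^2.$$
Take $t=\sqrt U$ and use $1-\mathbb EU\ge0$ to obtain
$$-\mathbb E\log U\le(2+\Lambda)\Big(\mathbb E(1-\sqrt U)^2+1-\mathbb EU\Big)=2(2+\Lambda)\big(1-\mathbb E\sqrt U\big).\qquad\blacksquare$$

**Proof of Theorem 4.1.** Integrating out $x_{n+1}$ shows that the regret at horizon $n$ is also at most $R$. Let $W_\theta=\prod_{i\le n}L_\theta(X_i)$. The regret bounds against $p_\theta$ and against $p^*$ give
$$W_\theta\le e^RZ_n,\qquad Z_n\ge e^{-R},\qquad Z_{n+1}\ge e^{-R}.$$
The last inequality implies $r_n\le D_{n+1}\le R$. The first two imply
$$\frac{W_\theta}{Z_n}\le\sqrt{W_\theta}\,\sqrt{\frac{e^R}{Z_n}}\le e^R\sqrt{W_\theta}.$$

Let $H_\theta=1-\mathbb E\sqrt{L_\theta(X)}\in[0,1]$ and $Y=n\langle H_\theta\rangle_n$. By Jensen's inequality and independence,
$$\mathbb Ee^Y\le\mathbb E\langle e^{nH_\theta}\rangle_n\le e^R\int e^{nH_\theta}(1-H_\theta)^n\,\pi(d\theta)\le e^R.$$
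In particular $\mathbb EY\le R$. Concavity of the square root gives $1-\int\sqrt{\hat L_n}\,dP\le Y/n$, and so $h_n\le R/n$.

Now apply Lemma B.1 to $U=\hat L_n(X_{n+1})$, conditionally on $X_1,\dots,X_n$. If $b\equiv B$, we may take $\Lambda=\log B$, which proves the last claim of the theorem. In general $U=Z_{n+1}/Z_n\ge e^{-R}/Z_n$, so we may take $\Lambda=R+T$ with $T=\log_+Z_n$. Hence
$$r_n\le\frac2n\,\mathbb E\big[(2+R+T)Y\big].$$

By Markov's inequality, each of $T$ and $(Y-R)_+$ exceeds $t>0$ with probability at most $e^{-t}$. Both therefore have mean at most $1$ and second moment at most $2$. The Cauchy–Schwarz inequality gives
$$\mathbb E[TY]\le R\,\mathbb ET+\mathbb E[T(Y-R)_+]\le R+2.$$
Thus $nr_n\le2\big[(2+R)R+R+2\big]=2(R+1)(R+2)$. $\blacksquare$

### B.2 Lower bounds with bounded ratios

In all remaining proofs, densities are taken with respect to $P$. Thus $p^*=1$ and $p_\theta=L_\theta$.

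**Lemma B.2.** Let $B\ge2$, $R\ge1$ and $n\ge BR$. Put $\gamma=1-1/B$ and $s=\sqrt{BR/n}$. Let $W_1,W_2,\dots$ be independent copies of $W=\prod_{i=1}^n(1+\gamma\xi_i)$, where the $\xi_i$ are independent uniform signs. There is an integer $M=M(n,B,R)\ge1$ such that, for every $z\ge0$,
$$\mathbb E\,\frac{\sum_{j\le M}W_j^2}{\big(Mz+\sum_{j\le M}W_j\big)^2}\ge\frac s{96\,(1+ze^R)^2}.$$

**Proof.** *Choice of a level.* When exactly $k$ signs are negative, $W$ equals $w_k=(1+\gamma)^{n-k}(1-\gamma)^k$, which is strictly decreasing in $k$. Let $G(k)=\mathbb E[W\mathbf 1\{W\le w_k\}]$ and $G(n+1)=0$. Weighting by $W$ makes each sign negative with probability $1/(2B)$. So $G(k)$ is the probability that a binomial variable with parameters $n$ and $1/(2B)$ is at least $k$.

Let $k_0=\lfloor n/(2B)\rfloor$, and let $k_1$ be the largest integer with $G(k_1)\ge e^{-R}/2$. By (5), $G(k_0)\ge1/2$, so $k_1\ge k_0$. Since $e^{-2R}<e^{-R}/2$, (5) with $t=2R$ gives
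$$k_1-k_0+1\le\sqrt{2nR/B}+2R/3+2\le5R/s.$$
The last step uses $R/s=\sqrt{nR/B}\ge R\ge1$.

The product of the ratios $G(k+1)/G(k)$ over $k_0\le k\le k_1$ equals $G(k_1+1)/G(k_0)\le e^{-R}$. Hence some $k$ in this range satisfies
$$G(k)\ge e^{-R}/2,\qquad\frac{G(k+1)}{G(k)}\le e^{-s/5}\le1-\frac s6.$$

*Choice of $M$.* Put $w=w_k$, $p=\Pr(W\ge w)$ and
$$\mu=\mathbb E\min\{W,w\}=G(k+1)+wp.$$
We have $wp\ge w\Pr(W=w)=G(k)-G(k+1)$, so $\mu\ge G(k)$. It follows that $wp/\mu=1-G(k+1)/\mu\ge s/6$. Let $M=\lceil w/\mu\rceil$. As $w/\mu\ge1$,
$$Mp\ge s/6,\qquad(M-1)\mu\le w,\qquad M\le2w/\mu\le4we^R.\tag{6}$$

*Truncation.* Let $J=\{j\le M:W_j\ge w\}$, $S=\sum_{j\in J}W_j$ and $T=Mz+\sum_{j\notin J}W_j$. If $J\ne\emptyset$, the Cauchy–Schwarz inequality and $S\ge|J|w$ give
$$\frac{\sum_jW_j^2}{(S+T)^2}\ge\frac1{|J|}\Big(\frac S{S+T}\Big)^2\ge\frac{|J|\,w^2}{(|J|w+T)^2}=\sum_{j\le M}\frac{w^2\,\mathbf 1\{W_j\ge w\}}{\big(Mz+w+\sum_{l\ne j}\min\{W_l,w\}\big)^2}.$$
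If $J=\emptyset$, the last sum is zero, so it is still a lower bound. By independence, convexity of $x\mapsto x^{-2}$ and (6), its expectation is at least
$$\frac{Mp\,w^2}{(Mz+w+(M-1)\mu)^2}\ge\frac{s/6}{(4ze^R+2)^2}\ge\frac s{96(1+ze^R)^2}.\qquad\blacksquare$$

A *sign model* is one in which an observation $x=(x_0,x_1,\dots)$ consists of independent uniform signs and each density has the form $1+tx_j$ with $0\le t\le\gamma<1$. In such a model $\hat L_n(x)=1+\sum_jc_jx_j$, with data-dependent coefficients $c_j\ge0$ that sum to at most $\gamma$. The variable $U=\sum_jc_jx_j$ is symmetric, so
$$-\int\log\hat L_n\,dP=-\frac12\int\log(1-U^2)\,dP\ge\frac12\sum_jc_j^2.\tag{7}$$

Now take $n,B,R,\gamma$ as in Lemma B.2. Suppose the prior spreads mass $\alpha$ evenly over a *block* of $M(n,B,R)$ densities $1+\gamma x_j$, whose coordinates are distinct and are used by no other density. Let $Z'$ be the contribution of all other densities to $Z_n$. Then $Z'$ is independent of the block's likelihoods $W_j$, and for $j$ in the block,
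$$c_j=\frac{\gamma W_j}{MZ'/\alpha+\sum_lW_l}.$$
Since $\gamma\ge1/2$, inequality (7) and Lemma B.2, applied conditionally on $Z'$, give
$$r_n\ge\frac1{768}\sqrt{\frac{BR}n}\;\mathbb E\Big[\big(1+e^RZ'/\alpha\big)^{-2}\Big].\tag{8}$$

**Proof of Theorem 5.1, part 1.** Give mass $e^{-R}$ to $p^*$ and mass $\alpha=1-e^{-R}\ge1/2$ to one block. All densities are at least $1/B$. Also $Z_m\ge e^{-R}$ for every $m$, so $D_m\le R$. As $Z'=e^{-R}$, the expectation in (8) is at least $1/9$, and $9\cdot768<7000$. $\blacksquare$

**Proof of Theorem 5.1, part 3.** Give mass $e^{-R}$ to $p^*$ and the remaining mass to $1+tx_0$, where $t^2=R/(4n)\le1/4$. Both masses are at least $e^{-R}$, so the regret is at most $R$.

With probability at least $1/2$, the observed signs have a non-negative sum. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, the wrong density then has likelihood at least $e^{-R/4}$. Its posterior odds are at least $(e^R-1)e^{-R/4}\ge1$, so $c_0\ge t/2$. By (7), $r_n\ge t^2/16=R/(64n)$. $\blacksquare$

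**Proof of Theorem 5.2, part 1.** Give mass $1/2$ to $p^*$. For $l\ge1$, give mass $\alpha_l=2^{-l-1}$ to a block of size $M(n_l,2,1)$ on fresh coordinates.

Consider block $l$ at time $n_l$. We have $\mathbb EZ'\le1$, so $Z'\le2$ with probability at least $1/2$. By (8), $r_{n_l}\ge c\alpha_l^2/\sqrt{n_l}$ for a universal $c>0$. It remains to choose increasing $n_l\ge2$ with $\eta_{n_l}\le c\alpha_l^2$. $\blacksquare$

**Proof of Theorem 5.2, part 2.** Let $\kappa=2a/(1-a)$, so that $n\varepsilon_n^2=\varepsilon_n^{-\kappa}=n^a$. The model consists of blocks with $B=2$ and a background family $1+tx_0$, $t\in[0,1/2]$. The blocks will have total mass at most $1/2$. The remaining mass is distributed over the background according to
$$\pi_0(t\le\varepsilon)=\exp(2^\kappa-\varepsilon^{-\kappa}),\qquad0<\varepsilon\le1/2.$$
Since $-\frac12\log(1-t^2)\le t^2$, for large $n$ we have $\pi(A_{\varepsilon_n})\ge\frac12\pi_0(t\le\varepsilon_n)\ge e^{-n\varepsilon_n^2}$.

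Let $S$ be the sum of the $n$ observed signs in a given coordinate. The inequality $\log(1+u)\le u-u^2/4$ for $|u|\le1/2$ bounds the likelihood of a density with parameter $t$ on that coordinate by
$$e^{tS-nt^2/4}\le e^{2S^2/n-nt^2/8}.$$
Here $S^2/n=O_P(1)$. Splitting the integral at $t=\varepsilon_n$ gives $\int e^{-nt^2/8}\pi_0(dt)=O(e^{-n^a/8})$. Therefore the background and any fixed finite collection of blocks together contribute $O_P(e^{-n^a/8})$ to $Z_n$. This holds even if the background is given mass one.

We define the blocks inductively, starting from $\alpha_1=1/4$. Given $\alpha_l$ and the earlier blocks, choose $n_l>n_{l-1}$ so large that $R_l=n_l^a/16\ge1$ and the following holds. With probability at least $3/4$, the background (with mass one) and the earlier blocks contribute at most $\alpha_le^{-R_l}$ at time $n_l$. Let block $l$ have size $M(n_l,2,R_l)$ and mass $\alpha_l$, and set $\alpha_{l+1}=\alpha_le^{-R_l}/8$.

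The blocks after $l$ have total mass at most $\alpha_le^{-R_l}/4$. By Markov's inequality, they contribute at most $\alpha_le^{-R_l}$ with probability at least $3/4$. Thus $e^{R_l}Z'/\alpha_l\le2$ with probability at least $1/2$. By (8), $r_{n_l}$ is at least a constant times $\sqrt{R_l/n_l}=\varepsilon_{n_l}/4$. $\blacksquare$

### B.3 Lower bounds with unbounded ratios

For $M\ge2$, let $\tau=1-M^{-1/n}$. An *elimination block* of size $M$ for time $n$ uses $M$ independent coordinates $x_j\in\{0,1\}$ with $P(x_j=0)=\tau$. Its densities are $x_j/(1-\tau)$. As before, all other densities depend only on other, independent coordinates.

After $n$ observations, each density of the block independently *survives* with probability $1/M$. A survivor has likelihood $M$, and the others have likelihood zero. Exactly one density survives with probability $(1-1/M)^{M-1}\ge1/e$. If the block has prior mass $\alpha$, spread evenly, this survivor contributes exactly $\alpha$ to $Z_n$.

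On this event, let $j$ be the survivor and let $q$ be the posterior mass of everything else. The predictor assigns probability $q\tau$ to $\{x_j=0\}$. By the data processing inequality and $\log(1+u)\le u$,
$$\mathrm{KL}(p^*\|\hat p_n)\ge\tau\log\frac1q-(1-\tau)\log\frac{1-q\tau}{1-\tau}\ge\tau\Big(\log\frac1q-1+q\Big).\tag{9}$$

**Proof of Theorem 5.1, parts 2 and 4.** Give mass $q\le1/e$ to $p^*$ and mass $1-q$ to one elimination block. When exactly one density survives, $Z_n=1$ and the posterior mass of $p^*$ is $q$.

The function $u\mapsto u-1+e^{-u}$ is convex, vanishes at $0$ and equals $1/e$ at $1$. It is therefore at least $u/e$ for $u\ge1$. The Kullback–Leibler divergence is non-negative on all other samples, so (9) gives
$$r_n\ge e^{-2}\,\tau\log(1/q).$$

For part 2, take $q=e^{-R}$ and $M=2^n$. Then $D_m\le R$ for all $m$, $\tau=1/2$, and $r_n\ge R/(2e^2)\ge R/15$.

For part 4, take $M=N-1$ and $q=1/N$, so that the prior is uniform. We have $\tau\ge(1-1/e)\min\{1,(\log M)/n\}$ and $\log M\ge0.63\log N$. The claim follows because $0.63\,(1-1/e)\,e^{-2}>1/20$. $\blacksquare$

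**Proof of Theorem 5.2, parts 3 and 4.** For $l\ge1$, let $n_l=2^{4^l}$ and $\alpha_l=n_l^{-1/4}/2$. Include an elimination block for time $n_l$ with mass $\alpha_l$. Its size is $M_l=n_l$ in part 3 and $M_l=2^{n_l}$ in part 4.

Add an independent fair bit $y$ to the observation, together with the densities $2t^y(1-t)^{1-y}$, $t\in[0,1]$. Spread the remaining prior mass, which is at least $1/2$, uniformly over $t$. The value $t=1/2$ gives $p^*$, so $p^*$ belongs to the model and to the KL support.

*Cumulative bounds.* Suppose $k$ of the first $m$ bits equal one. The likelihood of the Bernoulli family, integrated over $t$, is
$$\frac{2^m}{(m+1)\binom mk}.\tag{10}$$
Since $\binom mkt^k(1-t)^{m-k}\le1$, every Bernoulli likelihood is at most $2(m+1)Z_m$. In particular $Z_m\ge1/(2m+2)$, and $D_m\le\log(2m+2)$.

For the regret in part 3, let $m\ge3$. If $n_l\ge m$, a density in block $l$ has likelihood at most $n_l^{m/n_l}\le m\le2m(m+1)Z_m$. If $n_l<m$, its prior mass is $\alpha_l/n_l\ge m^{-5/4}/2$, so its likelihood is at most $2m^{5/4}Z_m$. The regret is therefore at most $\log(2m(m+1))$.

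*Individual risk.* At time $n=n_l$, consider the contribution $Z'$ of everything outside block $l$, as $l\to\infty$. It has three parts.

- By (10) and the local central limit theorem, the Bernoulli family contributes $O_P(n^{-1/2})$.
- The later blocks have expected contribution $\sum_{k>l}\alpha_k\le1/n$.
- The expected number of survivors in earlier blocks is $\sum_{k<l}M_k^{1-n/n_k}\le l\,2^{1-n^{3/4}}$, which tends to zero.

Hence there is a constant $C$ such that, for all large $l$, $Z'\le Cn^{-1/2}$ with probability at least $1/2$. This event is independent of block $l$. So with probability at least $1/(2e)$, block $l$ has exactly one survivor $j$ and
$$q\le Z'/\alpha_l\le2Cn^{-1/4}.$$
By (9), $r_n\ge c\,\tau\log n$ for all large $l$. In part 3, $\tau=1-n^{-1/n}\sim(\log n)/n$. In part 4, $\tau=1/2$. This proves both lower bounds on $r_n$.

Finally, consider the same event in part 4. The set $\{x_j=0\}$ has probability $1/2$ under $P$ and $q/2$ under the predictor. The Cauchy–Schwarz inequality on this set and its complement gives
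$$\int\sqrt{\hat L_n}\,dP\le\frac{\sqrt q}2+\frac1{\sqrt2}.$$
Since $q\to0$ on this event, $h_{n_l}$ is bounded away from zero. $\blacksquare$
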